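\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{Lifetime of power laws in ERGMs with functions of degrees as sufficient statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

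\begin{document}
\maketitle

\begin{abstract}
A degree distribution $\mu$ determines an Exponential Random Graph Model whose sufficient statistic is a function of the degrees. We take $\mu$ to be a power law with full support, exponent $\tau>3$, and variance less than twice the mean. The model is then degenerate, but Glauber dynamics started from a random graph with degree distribution $\mu$ is slow to reveal this. We study the time until the degree distribution moves a small fixed Wasserstein distance from $\mu$. If the variance exceeds the mean, this time is polynomial in the number $n$ of vertices. If the variance is less than the mean, it is $\exp\{(c+o(1))\log^2n\}$ for an explicit $c$. If the two are equal, its logarithm is asymptotic to $(\tau-3)^2\log^2n/(8\log\log n)$.
\end{abstract}

\section{Introduction}

An Exponential Random Graph Model (ERGM) is called degenerate when its samples look nothing like the networks it was meant to describe, typically because they are almost empty or almost complete \cite{H,SPRH}. Mukherjee \cite{M} showed that a sparse ERGM with sufficient statistic $\sum_jf(d_j)$, where the $d_j$ are the degrees, is non-degenerate if $|f(i)|=o(i\log i)$. He also showed how $f$ is read off from the limiting degree distribution. Power laws lead to $f(i)\sim i\log i$, and were left out of his analysis.

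It takes only a few lines to see that the model attached to a power law is degenerate (Remark \ref{rem:deg}). In practice, however, degeneracy is detected by simulation: one starts a Markov chain at the observed network, and watches whether it drifts away. This suggests a different question. \emph{For how long does the chain keep the power law?} The answer turns out to have a transition when the variance of the degrees equals their mean. Above this point the lifetime is polynomial. Below it the lifetime is quasi-polynomial, and we find the constant in the exponent.

Rigorous work on metastability of ERGMs has concentrated on dense graphs. Bhamidi, Bresler and Sly \cite{BBS} proved exponentially slow mixing at low temperature, and Bresler, Nagaraj and Nichani \cite{BNN} proved rapid metastable mixing from a suitable start. See also \cite{FLW} for the two-star model with a fixed number of edges. The work closest in spirit to ours is that of Burda, Jurkiewicz and Krzywicki \cite{BJK}. They argued, by perturbation theory and simulation, that a barrier growing with $n$ shields the sparse phase of the triangle model. Nucleation in small networks was simulated in \cite{NRS}. Equilibrium ensembles with the weights used here appear in the physics literature \cite{BCK,DMS}. We know of no earlier result or prediction for the lifetimes found below.

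\subsection{Outline of the paper}

Section \ref{sec:model} introduces the model and the dynamics, and Section \ref{sec:main} states the results. Section \ref{sec:ex} applies them to three families of power laws. Section \ref{sec:proofs} begins with the two main results that we quote, an enumeration formula of Gao and Wormald \cite{GW} and a mixing bound of Gao and Greenhill \cite{GG}, and then states six lemmas. The main results are deduced in Section \ref{sec:pfmain}, and the lemmas are proved in Section \ref{sec:pflem}.

\subsection{The model and the dynamics}\label{sec:model}

Let $\cG_n$ be the set of simple graphs on $\{1,\dots,n\}$. For $G\in\cG_n$ write $E(G)$ for the number of edges, $d_j(G)$ for the degree of vertex $j$, and $h_i(G)$ for the number of vertices of degree $i$. The model of \cite{M} is
$$\Q_{n,\beta,f}(G)\propto\Big(\frac{\beta}{n-\beta}\Big)^{E(G)}\exp\Big\{\sum_{j=1}^nf(d_j(G))\Big\}.$$

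\begin{defn}
A probability measure $\mu$ on $\N_0=\{0,1,\dots\}$ is a \emph{power law with exponent $\tau$} if $(1+i)^\tau\mu(i)$ is bounded away from $0$ and $\infty$ on $\N_0$. Throughout, $\tau>3$. Let $m$ and $v$ be the mean and variance of $\mu$, and set
$$\rho:=\frac vm,\qquad \nu:=\frac1m\sum_ii(i-1)\mu(i),\qquad f_\mu(i):=\log\frac{i!\,\mu(i)}{\mu(0)}-\frac i2\log m.$$
The model attached to $\mu$ is $\Q_n:=\Q_{n,1,f_\mu}$. With $N:=(n-1)m$, it is proportional to
\begin{equation}\label{eq:pi}
\pi(G):=e^{N/2}N^{-E(G)}\prod_{j=1}^nd_j(G)!\,\mu(d_j(G)).
\end{equation}
\end{defn}

The function $f_\mu$ is the population version of the estimator of $f$ proposed in \cite{M}, which is the same expression with $h_i(G)/n$ in place of $\mu(i)$ and $2E(G)/n$ in place of $m$.

\begin{remark}\label{rem:deg}
Since $d_j!\le n^{d_j}$, we have $e^{-N/2}\pi(G)\le(Cn)^{E(G)}$. For the complete graph this quantity is at least $(cn)^{\binom n2}$. Hence for every $\eta>0$,
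$$\Q_n\Big(E(G)\le(1-\eta)\tbinom n2\Big)\le C^{n^2}n^{-\eta\binom n2}\to0.$$
Thus an exact sample from $\Q_n$ is almost complete.
\end{remark}

\begin{defn}
In the \emph{Glauber dynamics} $(G_t)_{t\ge0}$, each pair of vertices is updated at rate one, by resampling its edge indicator from its conditional law under $\Q_n$.

A \emph{$\mu$-random graph} is obtained by drawing $n$ independent degrees from $\mu$, conditioned to form a graphical sequence, and then drawing a uniform graph with these degrees.

Put $H_i(G):=\sum_{l>i}h_l(G)$ and $\mu_{>i}:=\sum_{l>i}\mu(l)$. The Wasserstein distance between $\mu$ and the empirical degree distribution of $G$ is
$$\delta(G):=\sum_{i\ge0}\Big|\frac{H_i(G)}n-\mu_{>i}\Big|.$$
The \emph{lifetime} of $\mu$ is $T_n(\eps):=\inf\{t:\delta(G_t)>\eps\}$.
\end{defn}

\subsection{Statement of main results}\label{sec:main}

\begin{defn}
For $\rho<1$ and for $1<\rho<2$ respectively, set
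$$\kappa:=\log\frac{2-\rho}{1-\rho}-\frac1{2-\rho}>0,\qquad k_*:=\Big\lceil\frac{\nu(2-\rho)}{\rho-1}\Big\rceil.$$
With $\ell:=\frac{\tau-3}2\log n$, define the \emph{barrier} $\gamma_n$ and the integer $k_n$ by
$$(\gamma_n,k_n):=\begin{cases}
\big(\ell^2/(2\kappa),\ \lfloor\ell/\kappa\rfloor\big)&\text{if }\rho<1,\\
\big(\ell^2/(2\log\ell),\ \lfloor\ell/\log\ell\rfloor\big)&\text{if }\rho=1,\\
\big(k_*\ell,\ k_*-1\big)&\text{if }1<\rho<2.
\end{cases}$$
\end{defn}

\begin{thm}\label{thm:main}
Let $\mu$ be a power law with exponent $\tau>3$ and $\rho<2$. There are $\eps_0=\eps_0(\mu)>0$ and $C(\tau)<\infty$ such that the following hold for every $\eps\in(0,\eps_0]$ and $\eta>0$.
\begin{enumerate}
\item[(a)] If $G_0$ is a $\mu$-random graph, then
$$\lim_{n\to\infty}\P\Big(\delta(G_t)\le\frac{\log^7n}{\sqrt n}\text{ for all }t\le e^{(1-\eta)\gamma_n}\Big)=1.$$
\item[(b)] For all large $n$, every initial graph and every $t>0$,
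$$\int_0^t\P(\delta(G_s)\le\eps)\,ds\le n^{C(\tau)}e^{(1+\eta)\gamma_n}+te^{-\log^3n}.$$
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:main}
Let $\mu$ and $\eps$ be as in Theorem \ref{thm:main}, and let $G_0$ be a $\mu$-random graph.
\begin{enumerate}
\item[(a)] If $\rho<1$, then $\displaystyle\frac{\log T_n(\eps)}{\log^2n}\stackrel p\to\frac{(\tau-3)^2}{8\kappa}$.
\item[(b)] If $\rho=1$, then $\displaystyle\frac{\log\log n}{\log^2n}\log T_n(\eps)\stackrel p\to\frac{(\tau-3)^2}8$.
\item[(c)] If $1<\rho<2$, then for every $\eta>0$, with probability tending to one,
$$\frac{(\tau-3)k_*}2-\eta\le\frac{\log T_n(\eps)}{\log n}\le\frac{(\tau-3)k_*}2+C(\tau)+2.$$
\end{enumerate}
\end{cor}

\begin{remark}
If $\rho\le1$, a run of polynomial length does not expose the degeneracy. Throughout such a run $h_i(G_t)/n$ stays close to $\mu(i)$ and $2E(G_t)/n$ to $m$. So the estimator of \cite{M}, applied to the simulated graphs, converges to $f_\mu(i)$ for each $i$, just as it would for a non-degenerate model. Part (b) of the theorem shows that the eventual loss is more than a fluctuation: on longer time scales the chain spends a vanishing fraction of its time near $\mu$.
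\end{remark}

\begin{remark}
The proof identifies the mechanism. A vertex of degree $y\sqrt N$, with $y$ of order one, costs a factor of about $e^{-\ell}$ in weight. Two such hubs together gain the factor
$$(1+y_1y_2)\exp\Big\{\frac{\rho-1}{2-\rho}\,y_1y_2\Big\}.$$
If $\rho>1$, a bounded number of hubs can pay for themselves by growing. If $\rho<1$, the gain is at most $e^\kappa$ per pair. Then $k$ hubs have weight roughly $\exp(\kappa k^2/2-k\ell)$, which is smallest at $k=\ell/\kappa$. The cheapest way out passes through this many hubs, each of degree about $\sqrt{nm/(1-\rho)}$. Most of the work lies in the upper bound on the lifetime, where one has to exclude deeper traps beyond this barrier.
\end{remark}

\subsection{Scope for future work}

The bounds in Corollary \ref{cor:main}(c) differ by an amount depending only on $\tau$, so they give the exponent to leading order when $k_*$ is large. We do not determine it exactly. The cases $\rho\ge2$ and $\tau\le3$ are not treated. Neither is the passage from time $T_n(\eps)$ to an almost complete graph.

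\section{Some examples}\label{sec:ex}

\subsection{A peaked power law}
Let $\mu(i)\propto(1+|i-i_0|)^{-\tau}$. As $i_0\to\infty$ the mean diverges and the variance stays bounded, so $\rho\to0$ and $\kappa\to\log2-\frac12$. For every $\tau>3$ and every large $i_0$ the lifetime is therefore quasi-polynomial. The limit in Corollary \ref{cor:main}(a) tends to $(\tau-3)^2/(8\log2-4)$ as $i_0\to\infty$.

\subsection{The Yule distribution}
Let $\mu(i)\propto\Gamma(i+c)/\Gamma(i+c+\tau)$ with $c>0$. Then $m=c/(\tau-2)$ and $\nu=2(c+1)/(\tau-3)$, so $\rho=1+\nu-m>1$. The lifetime is polynomial whenever $\nu-m<1$. For $c=1$ and $\tau=10$ one finds $\rho=81/56$ and $k_*=1$, and the lifetime is at least $n^{7/2-o(1)}$.

\subsection{A contaminated Poisson distribution}
Let $\mu=(1-\alpha)\mathrm{Poisson}(m)+\alpha\mu'$, where $\mu'$ is a power law with mean $m$ and variance $\rho'm$. At $\alpha=0$ the model is an Erd\H os--R\'enyi graph, and for every $\alpha>0$ it is degenerate. Since $\rho=1+\alpha(\rho'-1)$, for small $\alpha$ the regime is decided by the sign of $\rho'-1$. If $\rho'>1$, both exponents in Corollary \ref{cor:main}(c) are asymptotic to $(\tau-3)m/(2\alpha(\rho'-1))$ as $\alpha\to0$.

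\section{Proofs of main results}\label{sec:proofs}

Write $g:=\log n$ and assume that $n$ is large. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\mu$. The symbol $\poly$ stands for a power of $n$ whose exponent depends only on $\tau$. All of these may change from line to line.

We use $h_i$, $H_i$ and $\delta$ also for sequences $d\in\N_0^n$, and identify a set of sequences with the set of graphs realizing them. Let $\cG(d)$ be the set of graphs with degrees $d$. Put
$$M:=\sum_jd_j,\qquad S:=M-N,\qquad \Lambda:=\frac1n\sum_jd_j^2,\qquad\Delta:=\max_jd_j,$$
and let $J$ be the sum of the $\Delta$ largest entries of $d$. Then $|M-nm|\le n\delta(d)$, $|h_i-n\mu(i)|\le n\delta(d)$, and
\begin{equation}\label{eq:tail}
\sum_j(d_j-i)_+=\sum_{l\ge i}H_l\le n\delta(d)+Cn(1+i)^{2-\tau}.
\end{equation}
Taking $i=\lceil\sqrt n\rceil$ gives $\Delta\le n\delta(d)+o(n)$. Also $J\le i\Delta+\sum_j(d_j-i)_+$ for every $i$. By choosing $i$ large and then $\eps_0$ small, we may assume that $\delta(d)\le4\eps_0$ implies
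\begin{equation}\label{eq:basic}
h_i\ge n\mu(i)/2\quad\text{and}\quad J+10\le h_i/100\qquad(i=0,1,2).
\end{equation}
Such a sequence has $M\asymp n$, and it is graphical if $M$ is even. Indeed, the $k$th Erd\H os--Gallai inequality follows from $J\le h_1-\Delta$ if $k\le\Delta$, and from $k\Delta\le k(k-1)$ otherwise.

\begin{defn}
If $M$ is even, let $s(d)$ be the probability that a uniform pairing of the half-edges (the configuration model) gives a simple graph. If $M$ is odd, append a vertex of degree one and set $s(d):=s(d,1)$. Define
$$W(d):=\psi(M)s(d)\prod_j\mu(d_j),\qquad\log\psi(M):=\frac M2\log\frac MN-\frac{M-N}2.$$
Set
$$\cM:=\{\delta\le g^7/\sqrt n\},\qquad\cB:=\{\delta\le\eps\},\qquad\cB^+:=\{\delta\le3\eps\}.$$
Write $d\sim d'$ if $d'=d\pm e_j$ for a coordinate vector $e_j$. For a function $\varphi$ on $\cB^+$ put
$$\|\varphi\|_A^2:=\sum_{d\in A}W(d)\varphi(d)^2,\qquad\cD(\varphi):=\sum_{d,d'\in\cB^+,\ d\sim d'}W(d)\big(\varphi(d)-\varphi(d')\big)^2,$$
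and $\|\varphi\|:=\|\varphi\|_{\cB^+}$. With $q$ the jump rates of the dynamics, put
$$\cE(u):=\frac12\sum_{G,G'}\pi(G)q(G,G')\big(u(G)-u(G')\big)^2.$$
\end{defn}

For even $M$ we have $|\cG(d)|=(M-1)!!\,s(d)/\prod_jd_j!$, so Stirling's formula gives $\pi(\cG(d))\asymp W(d)$. Note also that $\psi(M+1)/\psi(M)\ge(M/N)^{1/2}$, by convexity of $\log\psi$.

We quote the following two results. Vertices of degree zero can be ignored in both.

\begin{thm}[{\cite[Theorem 1]{GW}}]\label{thm:GW}
Let $M_2:=\sum_jd_j(d_j-1)$ and $M_3:=\sum_jd_j(d_j-1)(d_j-2)$. If $M\to\infty$ is even and $M_2=o(M^{9/8})$, then
$$\log s(d)=-\frac M2+\frac{M_2}{2M}-\frac{M_3}{3M^2}+\frac34+\sum_{i<j}\log\Big(1+\frac{d_id_j}M\Big)+o(1).$$
\end{thm}

\begin{thm}[{\cite[Theorem 2.3]{GG}}]\label{thm:GG}
Let $d$ be graphical with $M>2J+18\Delta+56$. The switch chain on $\cG(d)$, a symmetric chain whose moves replace two edges by two others, comes within total variation distance $\zeta$ of the uniform law in at most $12\Delta^{14}n^6M^{11}(\frac12M\log M+\log\zeta^{-1})$ steps.
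\end{thm}

The next definition describes a sequence in $\cM$ by its large entries.

\begin{defn}
Let $a:=1/(2-\rho)>1/2$. For $\y\in[0,\infty)^k$ write $Y:=\sum_iy_i$ and
$$\Phi(\y):=\frac{a-1}2Y^2-\frac\nu2\sum_iy_i^2+\sum_{i<j}\log(1+y_iy_j).$$
Let $\Phi_k\in[0,\infty]$ be the supremum of $\Phi$ on $[0,\infty)^k$, and let $\phi_k(z):=\Phi(\sqrt z,\dots,\sqrt z)$.

Put $L:=\lfloor\sqrt n\,g^{-30}\rfloor$ and $L':=\lfloor Lg^{-30}\rfloor$. A \emph{hub} is a vertex of degree greater than $L$. For $y$ in the grid $\{(L+iL')/\sqrt N:i\ge0\}$, a hub has \emph{size} $y$ if its degree lies in $I(y):=(y\sqrt N,y\sqrt N+L']$. The least size is $y_0:=L/\sqrt N$. The \emph{profile} of $d$ is the multiset $\y=\{y_1,\dots,y_k\}$ of the sizes of its hubs. Let $\cY$ be the set of profiles with $Y\le g^9$. For $\y\in\cY$, in which the distinct sizes have multiplicities $r_1,r_2,\dots$, and for $\theta\in\Theta:=n^{-1}\mathbb Z\cap[-g^{10},g^{10}]$, set
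$$b(\y):=\frac{n!\prod_i\mu(I(y_i))}{(n-k)!\prod_lr_l!},\qquad w(\y):=b(\y)e^{\Phi(\y)},\qquad w(\theta,\y):=w(\y)e^{-(\theta-aY)^2/(2a)}.$$
Let $\mu_\lambda$ be the law proportional to $\mu(i)e^{\lambda i}1\{i\le L\}$, and let $m_\lambda$ be its mean. Finally, let $P_{\theta,\y}$ be the law of a uniformly random rearrangement of $n$ independent variables, of which $k$ have the laws $\mu(\cdot\mid I(y_i))$ and the others have law $\mu_\lambda$ with $\lambda=\theta/\sqrt N$.
\end{defn}

In $\cY$ the number of hubs and the number of available sizes are $g^{O(1)}$, and $n\mu(I(y))=e^{-\ell}g^{O(1)}$. Here the exponent $O(1)$ may have either sign. Hence adding a hub multiplies $b$ by $e^{-\ell}g^{O(1)}$, there are $g^{O(k)}$ profiles with $k$ hubs, and each of them satisfies
\begin{equation}\label{eq:b}
b(\y)=e^{-k\ell}g^{O(k)}.
\end{equation}
We will also use the bound
\begin{equation}\label{eq:lip}
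|\partial_i\Phi(\y)|\le C_0Y,\qquad C_0:=|a-1|+\nu+1.
\end{equation}

The first three lemmas estimate weights.

\begin{lem}\label{lem:phi}
\begin{enumerate}
\item[(a)] $\Phi$ is Schur concave. Each $\phi_k$ is concave, and for large $k$ it is increasing on $[0,1]$. The sequence $\Phi_k/k$ is non-decreasing.
\item[(b)] If $\ell'/\ell\to1$, then $\sup_k(k\ell'-\Phi_k)\le(1+o(1))\gamma_n$. Also $(k_n+1)\ell-\Phi_{k_n}=(1+o(1))\gamma_n$.
\item[(c)] If $k\le k_n$, then $\Phi(\y)\le Cg^2$, and $\Phi(\y)\le-cg^5$ when $Y\ge g^3$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:s}
Suppose $\delta(d)\le4\eps$.
\begin{enumerate}
\item[(a)] There is a constant $C_1$ such that for every $i$,
$$\max\Big\{\frac12,\ \exp\Big(-\frac{C_1d_i}{n^2}\sum_{j\ne i}d_j^2\Big)\Big\}\le\frac{s(d+e_i)}{s(d)}\le2.$$
In particular $W(d+e_i)\asymp W(d)$.
\item[(b)] Suppose $d_1=\Delta\ge g^2\sqrt n$ and $d_2=0$, and let $d^{(r)}:=d-re_1+re_2$. Then $s(d^{(r)})\ge s(d)$ for $0\le r\le\Delta$, and $s(d^{(r)})\ge e^{cg^4}s(d)$ for $r=\lfloor\Delta/2\rfloor$.
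\end{enumerate}
\end{lem}

\begin{lem}\label{lem:mix}
Let $d\in\cM$ have profile $\y$. Then $Y\le Cg^7$, and
$$c\max_{\theta\in\Theta}w(\theta,\y)P_{\theta,\y}(d)\le W(d)\le\frac Cn\sum_{\theta\in\Theta}w(\theta,\y)P_{\theta,\y}(d).$$
If $d$ has no hubs, then $W(d)\ge c\prod_j\mu(d_j)$.
\end{lem}

The other three are used for Theorem \ref{thm:main}(b). They show in turn that $\cB\setminus\cM$ contains no deep trap, that $\cM$ contains none deeper than the barrier, and that it is enough to consider degree sequences.

\begin{lem}\label{lem:out}
If $\eps_0$ is small enough, every $\varphi$ satisfies
$\|\varphi\|^2_{\cB\setminus\cM}\le\poly\cD(\varphi)+e^{-cg^4}\|\varphi\|^2$.
\end{lem}

\begin{lem}\label{lem:in}
If $\varphi$ is symmetric in its $n$ arguments and vanishes outside $\cM$, then
$\|\varphi\|^2\le\poly e^{(1+o(1))\gamma_n}\cD(\varphi)$.
\end{lem}

\begin{lem}\label{lem:lift}
For every function $u$ on $\cG_n$ which is invariant under relabelling, there is a symmetric $\varphi$ on $\cB^+$ with
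$$\cD(\varphi)\le\poly\cE(u),\qquad\|\varphi\|^2\le Cn\,\pi[u^2],\qquad\pi[u^21_\cB]\le C\|\varphi\|_\cB^2+\poly\cE(u).$$
\end{lem}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:main}}\label{sec:pfmain}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Since $\tau>3$, we have $\sum_i\sqrt{\mu_{>i}}<\infty$ and $n\mu_{>L}\to0$. So an i.i.d.\ sample $d$ from $\mu$ has $\E\delta(d)=O(n^{-1/2})$, and with probability tending to one it lies in $\cM$ and has no hubs. Its sum is even with probability tending to $1/2$, and all sequences in $\cM$ with even sum are graphical. By Lemma \ref{lem:mix}, outside an event of probability $o(1)$ the graph $G_0$ lies in $\cM$, has no hubs, and has law at most $C\pi$.

Let $\cM'$ consist of the sequences in $\cM$ with at most $k_n$ hubs. As $\pi$ is stationary, counting jumps gives
$$\P(G_s\notin\cM'\text{ for some }s\le t)\le o(1)+Ct\sum_{G\in\cM',\,G'\notin\cM'}\pi(G)q(G,G').$$
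It suffices to show that the sum is at most $e^{-(1-o(1))\gamma_n}$.

Consider first the terms with $G'\in\cM$. Such a $G'$ has $k_n+1$ or $k_n+2$ hubs, and at most $k_n$ of them have size greater than $y_0$. By \eqref{eq:lip} its profile satisfies $\Phi(\y)\le\Phi_{k_n}+o(1)$. The graph $G$ arises from $G'$ by deleting an edge at a vertex of degree $L+1$, so there are at most $(L+1)h_{L+1}(G')$ choices for it. Under $P_{\theta,\y}$ this number has mean $O(kL/L')=g^{O(1)}$. By reversibility $\pi(G)q(G,G')\le\pi(G')$. Lemma \ref{lem:mix}, \eqref{eq:b} and Lemma \ref{lem:phi}(b) now bound the sum of these terms by
$$g^{O(k_n+1)}\exp\{\Phi_{k_n}-(k_n+1)\ell\}=e^{-(1-o(1))\gamma_n}.$$

In the other terms $n\delta(G)\ge g^7\sqrt n-2$, so their sum is at most
\begin{equation}\label{eq:side}
Cn\sum_{\theta\in\Theta}\ \sum_{\y\in\cY:\,k\le k_n}w(\theta,\y)P_{\theta,\y}\big(n\delta\ge g^7\sqrt n-2\big).
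\end{equation}
There are $e^{O(g\log g)}$ summands. By Lemma \ref{lem:phi}(c), $w(\theta,\y)\le e^{Cg^2}$ in all of them, and $w(\theta,\y)\le e^{-cg^5}$ unless $Y\le g^3$ and $|\theta|\le g^4$.

Suppose then that $Y\le g^3$ and $|\theta|\le g^4$. The hubs contribute $O(g^3\sqrt n)$ to $\sum_iH_i$. The other vertices contribute to $H_i$ a binomial variable $B_i$, which is zero for $i\ge L$. With $\lambda=\theta/\sqrt N$ we have $|\lambda|L\le1$, so $\mu_\lambda\le C\mu$ and $|m_\lambda-m_0|\le C|\lambda|$. The laws $\mu_\lambda,\mu_0$ are stochastically ordered, as are $\mu_0,\mu$. Therefore
$$\sum_i|\E B_i-n\mu_{>i}|\le n|m_\lambda-m_0|+n(m-m_0)+km_\lambda=O(g^4\sqrt n).$$
By Bernstein's inequality, with probability at least $1-e^{-cg^4}$ we have $|B_i-\E B_i|\le g^2\sqrt{n\mu_{>i}}+g^4$ for all $i<L$. On this event $n\delta=O(g^4\sqrt n)$. Hence \eqref{eq:side} is at most $e^{-cg^4}$, which is negligible since $\gamma_n=O(g^2)$.

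\medskip
(b) Let $\varphi$ be symmetric. All neighbours of $\cM$ lie in $\cB$, and neighbours have comparable weights, so
$$\cD(\varphi1_\cM)\le2\cD(\varphi)+Cn\|\varphi\|^2_{\cB\setminus\cM}.$$
Apply Lemma \ref{lem:in} to $\varphi1_\cM$ and Lemma \ref{lem:out} to $\varphi$. Since $\gamma_n=O(g^2)$, this gives
$$\|\varphi\|_\cB^2\le\poly e^{(1+o(1))\gamma_n}\cD(\varphi)+e^{-cg^4}\|\varphi\|^2.$$
By Lemma \ref{lem:lift}, every $u$ invariant under relabelling satisfies
\begin{equation}\label{eq:hardy}
\pi[u^21_\cB]\le\poly e^{(1+o(1))\gamma_n}\cE(u)+e^{-g^3}\pi[u^2].
\end{equation}

Relabelling $G_0$ uniformly at random does not change the law of $\delta(G_s)$. After doing so, $u_s(G):=(\P(G_s=G)/\pi(G))^{1/2}$ is invariant, and $\pi[u_s^2]=1$. The relative entropy of the law of $G_s$ with respect to $\Q_n$ decreases at rate at least $4\cE(u_s)$, by the inequality $(x-y)\log(x/y)\ge4(\sqrt x-\sqrt y)^2$ (see \cite{DS}). Initially it is at most $\log(1/\min\Q_n)\le n^3$. Hence $\int_0^\infty\cE(u_s)\,ds\le n^3$. Integrating \eqref{eq:hardy} with $u=u_s$ over $s\in[0,t]$ completes the proof.
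\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Part (a) of the theorem gives $T_n(\eps)\ge e^{(1-\eta)\gamma_n}$ with probability tending to one. The integral in part (b) is at least $t\,\P(T_n(\eps)>t)$. So $T_n(\eps)\le n^{C(\tau)+1}e^{(1+\eta)\gamma_n}$ with probability tending to one. All three claims follow because $\eta>0$ is arbitrary.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:phi}--\ref{lem:lift}}\label{sec:pflem}

\begin{proof}[Proof of Lemma \ref{lem:phi}]
(a) Fix $y_1+y_2$ and the other coordinates. Then $\Phi$ equals a constant plus
\begin{equation}\label{eq:schur}
\nu y_1y_2+\log(1+y_1y_2)+\sum_{j>2}\log\big(1+y_j(y_1+y_2)+y_j^2y_1y_2\big).
\end{equation}
This increases with $y_1y_2$, which proves Schur concavity. Hence $\Phi_k=\sup\phi_k$. With $B(z):=(a-1)z+\log(1+z)$ we have
$$\frac2k\phi_k(z)=\big((a-1)k-\nu\big)z+(k-1)\log(1+z)=kB(z)-\nu z-\log(1+z).$$
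This is concave, and its derivative on $[0,1]$ is at least $(a-\frac12)k-\nu-\frac12$. If $\phi_k(z)\ge0$ then $B(z)\ge0$, and so $\phi_{k+1}(z)/(k+1)\ge\phi_k(z)/k$.

(b) If $\rho<1$, then $B$ has maximum $\kappa$, attained at $z=1/(1-\rho)$, and so $\Phi_k=\kappa k^2/2+O(k)$. If $\rho=1$ and $k$ is large, the maximizer of $\phi_k$ is $(k-1)/\nu-1$, and so $\Phi_k=\frac12k^2\log k+O(k^2)$. If $\rho>1$, then $k_*=\lceil\nu/(a-1)\rceil$, so $\Phi_k$ is finite for $k<k_*$ and infinite for $k>k_*$. Both claims follow in each case.

(c) The first bound follows from these formulas. For $1\le k\le k_n$ we have $a-1-\nu/k\le-c/g$ in all three cases. Since $\sum_iy_i^2\ge Y^2/k$, we get $\Phi(\y)\le-cY^2/g+Cg^2\log(1+Y^2)$, which gives the second bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:s}]
We use switchings in the manner of \cite{Mc}, together with two observations. First, at most $J+1$ vertices lie within distance two of a given vertex. Second, merging two vertices of a sequence with even sum multiplies $s$ by the probability that they are at distance greater than two in a uniform graph with the unmerged degrees.

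(a) We first claim that $0.99\,s(d,1)\le s(d)\le s(d,1)$. This is trivial for odd $M$. For even $M$ we have $s(d,1)=s(d,1,1)$. Take a uniform pairing for $(d,1,1)$, delete the two extra leaves $x,x'$, and join their partners unless $x$ and $x'$ were paired with each other. The result is a uniform pairing for $d$. If it is simple, so was the original. Conversely, it is simple if the original was simple and $x'$ was at distance greater than two from the neighbour of $x$. The leaves other than $x$ are exchangeable, so given simplicity this last event has probability at least $1-(J+1)/h_1\ge0.99$. This proves the claim.

Now take a uniform graph with degrees $(d,1)$ or $(d,1,1)$, whichever has even sum, and merge an extra leaf $x$ into $i$. This gives $s(d+e_i)=(1-p)s(d,1)$, where $p$ is the probability that $x$ is within distance two of $i$. By exchangeability of the leaves other than $i$,
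$$p\le\frac1{h_1}\sum_{j\ne i}d_j\,\P(ij\text{ is an edge})\le\frac J{h_1}\le0.01.$$
Since $1-p\ge e^{-2p}$, it remains to check that $\P(ij\text{ is an edge})\le Cd_id_j/n$. In a graph containing $ij$, choose an oriented edge $zz'$ with $z$ not equal or adjacent to $i$, and $z'$ not equal or adjacent to $j$. Replace $ij,zz'$ by $iz,jz'$. There are at least $M-4J\ge cn$ choices, and each resulting graph arises in at most $d_id_j$ ways.

(b) Append a leaf if $M$ is odd. Let $\mathcal C_l$ be the set of graphs with degrees $d^{(r)}$ in which $1$ and $2$ are non-adjacent and have exactly $l$ common neighbours. Merging $1$ and $2$ shows that $s(d)=s(d^{(r)})\P(\mathcal C_0)$, which gives the first claim.

Let $r=\lfloor\Delta/2\rfloor$ and $l\le\Delta/8$. In a graph of $\mathcal C_l$ choose $x$ adjacent to $1$ but not to $2$, and $x'$ adjacent to $2$ but not to $1$. Choose also a vertex $o$ of degree two, with neighbours $z,z'$, at distance greater than two from both $x$ and $x'$. By \eqref{eq:basic} there are at least $c\Delta^2n$ choices. Replacing $1x,2x',oz,oz'$ by $1o,2o,xz,x'z'$ gives a graph of $\mathcal C_{l+1}$, and each such graph arises in at most $(l+1)(M+1)^2$ ways. So $|\mathcal C_{l+1}|\ge2|\mathcal C_l|$ whenever $l+1\le c\Delta^2/n$, and $\P(\mathcal C_0)\le e^{-cg^4}$.
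\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mix}]
By \eqref{eq:tail} with $i=\lfloor L/2\rfloor$, the hubs have total degree at most $3g^7\sqrt n$. Thus $Y\le Cg^7$ and $kL\le3g^7\sqrt n$. For the other vertices,
\begin{equation}\label{eq:bulk}
\sum_{j:\,d_j\le L}d_j^2=\sum_{i<L}(2i+1)H_i-kL^2=nm(1+\nu)+O(ng^{-23}).
\end{equation}
Hence $M_2=O(g^{14}n)$ and $M_3=o(M^2)$. Put $\chi(x):=x-\log(1+x)$, and append a leaf if $M$ is odd. Since $\sum_{i<j}d_id_j=(M^2-M_2-M)/2$, Theorem \ref{thm:GW} gives
$$\log s(d)=-\sum_{i<j}\chi(d_id_j/M)+O(1).$$
Pairs without a hub contribute $O(1)$ to the sum, as $0\le\chi(x)\le x^2/2$. Pairs with exactly one hub have $d_id_j/M=O(g^{-23})$, so by \eqref{eq:bulk} they contribute $\frac{1+\nu}2\sum_iy_i^2+o(1)$. Pairs of hubs contribute $\sum_{i<j}\chi(y_iy_j)+o(1)$. Here we used that $S=O(g^7\sqrt n)$, and that a hub of size $y$ has degree $y\sqrt N(1+O(g^{-30}))$. The last two contributions add up to $aY^2/2-\Phi(\y)+o(1)$. With $\sigma:=S/\sqrt N$ we also have $\log\psi(M)=\sigma^2/4+o(1)$. Therefore
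\begin{equation}\label{eq:W}
W(d)\asymp\exp\Big\{\frac{\sigma^2}4-\frac a2Y^2+\Phi(\y)\Big\}\prod_j\mu(d_j),
\end{equation}
which includes the last claim of the lemma.

The variable $\theta$ linearizes $\sigma^2/4$, as the auxiliary Gaussian field does for the two-star model \cite{PN}. For $\lambda=\theta/\sqrt N$ we have $|\lambda|L\le1$, and
$$\sum_{i\le L}\mu(i)e^{\lambda(i-m)}=1+\frac{v\lambda^2}2+O\Big(L^{1-\tau}+|\lambda|^3\sum_{i\le L}(1+i)^{3-\tau}\Big).$$
The error is $o(1/n)$ because $\tau>3$. Also $\lambda\sum_{j:\,d_j\le L}(d_j-m)=\theta(\sigma-Y)+o(1)$. Hence
$$b(\y)P_{\theta,\y}(d)=\prod_{j:\,d_j>L}\mu(d_j)\prod_{j:\,d_j\le L}\mu_\lambda(d_j)\asymp e^{\theta(\sigma-Y)-\rho\theta^2/2}\prod_j\mu(d_j).$$
Since $1/a+\rho=2$, comparison with \eqref{eq:W} gives $w(\theta,\y)P_{\theta,\y}(d)\asymp W(d)e^{-(\theta-\sigma/2)^2}$. Both inequalities follow, as $\sigma=O(g^7)$.
\end{proof}

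The next two proofs use a form of the canonical path method \cite{Si}. Suppose that from each $x\in A$ we run a possibly random path $X_0=x,X_1,\dots,X_r$ in $\cB^+$, in which consecutive states are equal or adjacent. Put $W_j:=\sum_{x\in A}W(x)\P_x(X_j=\cdot)$, and suppose that $W_j\le KW$ for all $j$ and $W_r\le\zeta W$. By the Cauchy--Schwarz inequality,
$$\varphi(x)^2\le2\varphi(X_r)^2+2r\sum_{j<r}\big(\varphi(X_j)-\varphi(X_{j+1})\big)^2.$$
Taking expectations and summing against $W$ gives
\begin{equation}\label{eq:path}
\|\varphi\|_A^2\le2r^2K\,\cD(\varphi)+2\zeta\|\varphi\|^2.
\end{equation}
If $\varphi$ vanishes at all the endpoints, the last term and the condition on $W_r$ can be dropped. The same holds on any finite graph with weighted vertices.

\begin{proof}[Proof of Lemma \ref{lem:out}]
We define three subsets $A_1,A_2,A_3$ of $\cB$. Each is a union of $\poly$ many sets on which \eqref{eq:path} holds with $r,K\le\poly$ and $\zeta\le e^{-cg^4}$. We then show that they cover $\cB\setminus\cM$. One step changes $\delta$ by at most $1/n$, and each path below makes at most $\eps n+o(n)$ steps that are not idle. So the paths stay in $\cB^+$.

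\emph{Step 1: splitting a vertex.} Let $A_1:=\{d\in\cB:\Delta\ge g^2\sqrt n\}$. Transfer $\lfloor\Delta/2\rfloor$ units, one at a time, from a vertex of degree $\Delta$ to an isolated vertex. By Lemma \ref{lem:s} the weight stays above $W(d)/\poly$, and it ends above $e^{cg^4}W(d)$. Only two coordinates change, so each sequence lies on at most $n^4$ of the paths.

\emph{Step 2: creating a vertex of large degree.} Outside $A_1$ we have $c\le\Lambda\le Cg^2\sqrt n$. Let
$$A_2:=\{d\in\cB\setminus A_1:S\ge g^2\sqrt{n\Lambda}\}.$$
Raise the degree of an isolated vertex to $\lfloor c_0g^2\sqrt{n/\Lambda}\rfloor$. Each step multiplies $\psi$ by at least $(M/N)^{1/2}\ge\exp(cg^2\sqrt{\Lambda/n})$. By Lemma \ref{lem:s}(a), it multiplies $s$ by at least $\exp(-C_1c_0g^2\sqrt{\Lambda/n})$. If $c_0$ is small, then $\psi s$ increases along the path, in total by a factor at least $e^{cg^4}$. The factor $\prod_j\mu(d_j)$ loses at most $\poly$, and each sequence lies on at most $n$ of the paths.

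\emph{Step 3: filling a deficit.} For $d\in\cB\setminus A_1$ put
$$\lambda:=\frac12\log\min\Big(\frac MN,1\Big)-\frac{C_2L\Lambda}n<0,\qquad p_i:=\sum_{l>i}\mu_\lambda(l),$$
where $C_2$ is chosen below. The law $\mu_\lambda$ is stochastically smaller than $\mu$, so $p_i\le\mu_{>i}$. Let $A_3$ consist of those $d\in\cB\setminus A_1$ for which
$$H_i<np_i-g^2\sqrt{np_i}\quad\text{for some }i.$$
Divide $A_3$ into $\poly$ many classes according to the values of $M$, $\Lambda$, the least such $i$, and $H_i$. Fix a class. Write $p:=p_i$, so that $np>g^4$, and put $R:=\lfloor\frac12g^2\sqrt{np}\rfloor\le np$.

Draw $\xi_1,\dots,\xi_R$ independently from $\mu_\lambda$ conditioned on $(i,L]$. In round $l$, choose a uniform vertex of degree at most $i$, and raise its degree to $\xi_l$. Add idle steps so that each round takes $L$ steps. Since $R\le np$, the event
$$\Omega:=\Big\{\sum_l\xi_l^2\le2n(v+m^2)\Big\}$$
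has probability at least $1/2$. Our random path is this procedure conditioned on $\Omega$. It makes at most $\sum_l\xi_l\le C\sqrt{Rn}=o(n)$ steps that are not idle, and the mean square degree along it is at most $\Lambda+C\le C'\Lambda$. Take $C_2:=C_1C'$. Then by Lemma \ref{lem:s}(a), each such step multiplies $\psi s$ by at least $e^\lambda$.

In other words, $W/V$ does not decrease along the path, where $V(d):=\prod_j\mu(d_j)e^{\lambda d_j}$. Hence $W_j/W\le2V_j/V$, where $V_j$ is defined like $W_j$, but from $V$ and without conditioning on $\Omega$. Summing over the vertex that was raised and over its old degree shows that one round takes the measure $V1\{H_i=x\}$ to a measure bounded by
$$\frac{(x+1)(1-p)}{(n-x)p}\,V1\{H_i=x+1\}.$$
In all $R$ rounds we have $x+1\le np-\frac12g^2\sqrt{np}$, so the prefactor is at most $1-g^2/(2\sqrt{np})$. The product of the $R$ prefactors is at most $e^{-g^4/5}$. In the middle of a round the same summation gives the bound $CnLp^{-1}V\le\poly V$, because $\mu_\lambda(\xi)\le C\mu_\lambda(l)$ for $l\le\xi$. This gives the required bounds on $K$ and $\zeta$.

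\emph{Step 4: the remaining sequences.} Let $d\in\cB\setminus(A_1\cup A_2\cup A_3)$, and put $U:=\sum_i(n\mu_{>i}-H_i)_+$. Since $d\notin A_3$ and $\sum_i\sqrt{\mu_{>i}}<\infty$,
$$U\le n(m-m_\lambda)+Cg^2\sqrt n.$$
Here $n(m-m_0)=O(nL^{2-\tau})=o(\sqrt n)$, and $m_0-m_\lambda=\int_\lambda^0\Var(\mu_x)\,dx$. Moreover
$$|\lambda|\le\frac{(N-M)_+}{2M}+\frac{C_2L\Lambda}n\le C\eps+o(1).$$
By dominated convergence, $\Var(\mu_x)\to v<2m$ as $x\uparrow0$ and $L\to\infty$. So if $\eps_0$ is small, there is a constant $\rho'<1$ with
$$U\le\rho'(N-M)_++C(L\Lambda+g^2\sqrt n).$$
But $N-M\le nm-M\le U$, and hence $U\le C(L\Lambda+g^2\sqrt n)$. Since $d\notin A_2$,
\begin{equation}\label{eq:close}
n\delta(d)=M-nm+2U\le C\big(g^2\sqrt{n\Lambda}+L\Lambda\big).
\end{equation}
Finally, since $d\notin A_1$,
$$\Lambda=\frac1n\sum_{i<\Delta}(2i+1)H_i\le C+2\Delta\,\delta(d)\le C+Cg^4\sqrt\Lambda+Cg^{-28}\Lambda.$$
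Thus $\Lambda\le Cg^8$. Now \eqref{eq:close} gives $n\delta(d)\le Cg^6\sqrt n$, so $d\in\cM$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:in}]
Extend $\varphi$ by zero to $\N_0^n$. Call two profiles in $\cY$ adjacent if one arises from the other by adding a hub of size $y_0$, or by moving one hub to the next size. Define $\|\cdot\|_w$ and $\cD_w$ on this graph from the weights $w(\y)$, in the same way as $\|\cdot\|$ and $\cD$.

\emph{Step 1: averaging over the other degrees.} For $z=(\theta,\y)$, let $F(z)$ and $\Var_z$ be the mean and variance of $\varphi$ under $P_z$. Put
$$Q(d):=1_\cM(d)\sum_{d'\sim d}\big(\varphi(d)-\varphi(d')\big)^2,$$
and let $\cD_\y$ be the sum of $W(d)Q(d)$ over the sequences with profile $\y$. Thus $\sum_\y\cD_\y\le\cD(\varphi)$. Let $z'=(\theta',\y')$ differ from $z$ either by one step in $\Theta$ or by one step in $\cY$. We claim that
\begin{equation}\label{eq:local}
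w(z)\big\{\Var_z+(F(z)-F(z'))^2\big\}\le\poly(\cD_\y+\cD_{\y'}).
\end{equation}

As $\varphi$ and $Q$ are symmetric, we may omit the random rearrangement when integrating them, and treat $P_z,P_{z'}$ as product measures. If $\y=\y'$, their densities are within a constant factor of each other, and we put $P:=P_z$. Otherwise they can be arranged to differ in one coordinate, and we put $P:=(P_z+P_{z'})/2$. In both cases $P$ is a product measure with $P_z,P_{z'}\le CP$, so the expression in braces is at most $C\Var_P\varphi$. Each marginal of $P$ is supported on an interval, with atoms at least $1/\poly$. By tensorization of the variance,
$$\Var_P\varphi\le\poly\sum_{d\sim d'}\min\{P(d),P(d')\}\big(\varphi(d)-\varphi(d')\big)^2\le\poly\E_PQ,$$
since in every non-zero term $d$ or $d'$ lies in $\cM$. Now \eqref{eq:local} follows from Lemma \ref{lem:mix} and the bound $w(z)\le\poly w(z')$.

Let $\theta_\y$ be a point of $\Theta$ nearest to $aY$, and put $F(\y):=F(\theta_\y,\y)$. The weight $w(\theta,\y)$ does not decrease as $\theta$ moves towards $\theta_\y$. So \eqref{eq:local} gives $w(\theta,\y)(F(\theta,\y)-F(\y))^2\le\poly\cD_\y$ for every $\theta$. Combining this with \eqref{eq:local} and the upper bound in Lemma \ref{lem:mix}, we get
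$$\|\varphi\|^2\le C\|F\|_w^2+\poly\cD(\varphi),\qquad\cD_w(F)\le\poly\cD(\varphi).$$
Also $F(\y)=0$ when $Y\ge g^8$. It remains to prove that
\begin{equation}\label{eq:goal}
\|F\|_w^2\le\poly e^{(1+o(1))\gamma_n}\cD_w(F).
\end{equation}

We describe paths of profiles by piecewise linear paths of real vectors, having at most one coordinate in $(0,y_0)$ at any time. That coordinate is dropped, and the others are rounded down to the grid and updated one at a time. By \eqref{eq:lip}, this changes $\Phi$ by $o(1)$. Let $\bar k:=K_0\ell$ if $\rho\le1$ and $\bar k:=K_0$ if $\rho>1$, where $K_0$ is a large constant.

\emph{Step 2: profiles with more than $\bar k$ hubs.} Let $k>\bar k$, $Y<g^8$ and $y_1\ge\dots\ge y_k$. Put $c_1:=\log2-\frac12$ if $\rho\le1$ and $c_1:=a-1$ if $\rho>1$, and let $x:=4\ell/(c_1Y)>y_0$. We use one of three moves.

(i) If $C_0y_kY\le\ell/2$, shrink the smallest hub to zero. By \eqref{eq:lip}, $\Phi$ drops by at most $\ell/2$. At the end $b$ has gained a factor $e^\ell g^{O(1)}$.

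If (i) does not apply, then for large $K_0$ we have
\begin{equation}\label{eq:x}
x\le\frac{8C_0y_k}{c_1}\le\frac{8C_0Y}{c_1k}\le\frac{c_1Y}{C_0}.
\end{equation}

(ii) If (i) does not apply, and $\rho>1$ or $xy_1\le1$, grow a new hub from $0$ to $x$. When its size is $x'$, the change in $\Phi$ is
$$\sum_j\log(1+x'y_j)+(a-1)x'Y+\frac{a-1-\nu}2x'^2\ge c_1x'Y-\frac{C_0}2x'^2\ge\frac{c_1}2x'Y.$$
For $\rho\le1$ we used $a>1/2$ and $\log(1+z)\ge z\log2$ on $[0,1]$. So $\Phi$ never falls below its initial value, and it gains at least $2\ell$ in all.

(iii) In the remaining case $\rho\le1$ and $xy_1>1$. By \eqref{eq:x}, $y_1y_j\ge c_1/(8C_0)$ for all $j$. Transfer half of the largest hub continuously to a new hub. By \eqref{eq:schur}, $\Phi$ increases throughout, and for large $K_0$ it gains at least
$$\sum_{j\ge2}\log\frac{(1+y_1y_j/2)^2}{1+y_1y_j}\ge c(k-1)\ge2\ell.$$

In each case the path stays in $\cY$, its weight stays above $e^{-2\ell}w(\y)$, and it ends above $e^{\ell/3}w(\y)$. At most two hubs change, so each profile lies on $g^{O(1)}$ of the paths. By \eqref{eq:path}, these profiles contribute at most $\poly\cD_w(F)+o(1)\|F\|_w^2$ to $\|F\|_w^2$.

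\emph{Step 3: profiles with at most $\bar k$ hubs.} Starting from such a profile $\y$, with $k$ hubs, repeat the following cycle. When there are $j\ge1$ hubs, first move in a straight line to the vector with equal coordinates and the same sum. Next move along the diagonal to a maximizer of $\phi_j(y^2)$ over $y\ge y_0$, or towards infinity if $\Phi_j=\infty$. Then add a hub of size $y_0$. When $j=0$, only add the hub. Stop as soon as the profile has $Y\ge g^8$, where $F$ vanishes.

By Lemma \ref{lem:phi}(a), $\Phi$ does not decrease in the first two parts of a cycle, and the maximizer is at least $1$ for large $j$. So the path stops with $O(g^8)$ hubs, after $g^{O(1)}$ steps. By \eqref{eq:lip}, the restriction $y\ge y_0$ and the new hub each cost $o(1)$ in $\Phi$. Thus $\Phi\ge\Phi(\y)-o(1)$ while there are $k$ hubs, and $\Phi\ge\Phi_{j-1}-o(1)$ while there are $j>k$ hubs. The latter case arises only if $\Phi_k,\dots,\Phi_{j-1}$ are finite.

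Let $\ell':=\ell+C\log g$, with $C$ the constant implied in \eqref{eq:b}, and put $E_j:=j\ell'-\Phi_j$. While there are $k$ hubs, $\log w$ is at most $O(\bar k\log g)$ below its initial value. While there are $j>k$ hubs, it is below its initial value by at most
$$\ell'+E_{j-1}-E_k+O(\bar k\log g).$$
If $E_k<0$ then $E_{j-1}\le E_k$, because $E_j/j$ is non-increasing. So in every case $E_{j-1}-E_k\le\sup_iE_i\le(1+o(1))\gamma_n$, by Lemma \ref{lem:phi}(b). There are $g^{O(\bar k)}$ starting profiles, and $\bar k\log g=o(\gamma_n)$. By \eqref{eq:path}, these profiles contribute at most $\poly e^{(1+o(1))\gamma_n}\cD_w(F)$ to $\|F\|_w^2$. Together with Step 2, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lift}]
By \eqref{eq:pi}, adding the edge $ij$ multiplies $\pi$ by a factor of order $(d_i+1)(d_j+1)/n$. So a single flip changes $\pi$ by a factor between $c/n$ and $Cn$, and has rate at least $c/n$. Let $e(G)$ be the sum of $(u(G)-u(G'))^2$ over all $G'$ within four flips of $G$. It follows that $\pi[e]\le\poly\cE(u)$.

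For $d$ with even sum and $\delta(d)\le4\eps$, write $\E_d$ and $\Var_d$ for mean and variance under the uniform law on $\cG(d)$. Theorem \ref{thm:GG} applies by \eqref{eq:basic}. A polynomial mixing time implies a polynomial relaxation time \cite[Theorem 12.5]{LP}, so
\begin{equation}\label{eq:fibre}
\Var_du\le\poly\E_de.
\end{equation}

For $d\in\cB^+$, let $\hat d:=d$ if $M$ is even. Otherwise obtain $\hat d$ by changing the first zero of $d$ to a one. Set $\varphi(d):=\E_{\hat d}u$, which is symmetric because $u$ is invariant. The map $d\mapsto\hat d$ is at most $(n+1)$-to-one, and $W(d)\asymp\pi(\cG(\hat d))$. This gives the second inequality of the lemma, and \eqref{eq:fibre} gives the third.

For the first, let $d$ and $d'=d+e_i$ lie in $\cB^+$, and let $G$ be uniform on $\cG(\hat d)$. If $\hat d=d'$ there is nothing to prove. Otherwise construct $G'$ as follows. If $d$ has even sum, join $i$ to an isolated vertex other than $i$. If $d$ has odd sum, pick a leaf at distance greater than two from $i$, which exists by \eqref{eq:basic}, and reattach its edge to $i$.

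The degree sequence of $G'$ is one of at most $n$ rearrangements of $\widehat{d'}$, and $G\mapsto G'$ is at most $n^4$-to-one. Also $|\cG(\widehat{d'})|\le\poly|\cG(\hat d)|$, since the two sets have comparable total weights and $\pi(G)\le\poly\pi(G')$. Therefore
$$\big(\varphi(d)-\varphi(d')\big)^2\le2\E\big(u(G)-u(G')\big)^2+2\E\big(u(G')-\varphi(d')\big)^2\le2\E_{\hat d}\,e+\poly\Var_{\widehat{d'}}u.$$
Applying \eqref{eq:fibre} and summing against $W$ gives $\cD(\varphi)\le\poly\pi[e]\le\poly\cE(u)$.
\end{proof}

\end{document}
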